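\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat G}
\newcommand{\hP}{\widehat P}
\newcommand{\eps}{\varepsilon}

\title{Rare Event Simulation and Exact Tests for Discontinuous\\ Random Variables with Markov Chain Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting estimators of $p=\Prob[S(U)>q]$ have an exact finite-sample theory, even when the score $S(U)$ has atoms, provided that the conditional laws are sampled perfectly. In practice only Markov kernels are available.

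We introduce a random walk with a single particle for which an exact theory holds with any score and any invariant kernels. Run upwards, it gives an unbiased estimator of $p$. Run downwards from an observation, it gives a $p$-value which is exactly uniform under the null hypothesis, whether or not the kernels mix. When the kernels have a spectral gap $\gamma$, both outputs have sub-Gaussian relative errors. For atoms of moderate size, this lowers the cost of an exact Markov chain test at level $\alpha$ from $1/\alpha$ to a power of $\log(1/\alpha)$. It also determines the cost of splitting for every law of the score: a small relative error $\eps$ can be reached in $O(H^2/(\gamma\eps^2))$ steps, where $H$ is explicit and equals $\log(1/p)$ in the continuous case, and no black-box method can improve on this order.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 65C05, 65C40, 62G10.\\
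\textbf{Keywords.} Rare event simulation, multilevel splitting, atoms, spectral gap, Monte Carlo tests, counting.

\section*{Introduction}

Reliability analysis, approximate counting and multiple testing all require very small tail probabilities. A random element $U$ with law $\pi$ and a score $S$ are given, and one wants $p=\Prob[X>q]$, where $X=S(U)$. Crude Monte Carlo needs of order $1/p$ samples. Splitting methods \cite{AB,Sk,GHM,HS} raise a threshold $\ell$ step by step and sample from $\pi(\cdot\mid S>\ell)$. If $X$ is continuous and these samples are exact, the number of steps of the last particle algorithm is Poisson. One then has an unbiased estimator with a known law, and a relative error $\eps$ costs about $\log^2(1/p)/\eps^2$ samples.

Walter \cite{W} extended this theory to scores with atoms. He obtained three unbiased estimators, among which the \emph{pure Poisson} one keeps the law it has in the continuous case. Two questions remain. First, these results assume perfect conditional sampling, whereas his application to the satisfiability problem uses a Gibbs sampler. Does any exact law survive with Markov kernels? Second, he asks in his conclusion how the effort should be shared between atoms of unequal sizes. What is the smallest possible cost?

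With Markov kernels, adaptively chosen thresholds generally create a bias, and the analysis is mostly asymptotic \cite{CG}. Unbiasedness is recovered by freezing the thresholds after a pilot run \cite{BK,Sal}, or in the path-space setting of \cite{Bre}. For $T$ fixed intermediate laws with bounded $\chi^2$ increments and a spectral gap $\gamma$, Le Fay, Chopin and Vihola \cite{LCV} prove a cost $O(T^3/(\gamma\eps^2))$ for waste-free sequential Monte Carlo, against a lower bound of order $T^2/(\gamma\eps^2)$ for that algorithm. They reach the order $T^2$, up to logarithms, under a $\beta$-mixing condition. Large atoms rule out bounded increments.

The first question matters most when $p$ is a $p$-value. The tests of Besag and Clifford \cite{BC} and of Chikina, Frieze and Pegden \cite{CFP} are valid without mixing, but they need of order $1/\alpha$ steps or more to reject at level $\alpha$; see \cite{Ho} for a survey. Harrison \cite{Ha} obtains small valid $p$-values by importance sampling, given a suitable proposal. Splitting needs no proposal and is used for permutation tests with discrete statistics \cite{Go}, but its calibration then rests on the convergence of the chains.

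The goal of this paper is to answer both questions with one construction. We prove the following.
\begin{enumerate}
\item For any score and any invariant kernels, the increasing version of our walk is unbiased, and the decreasing version returns an exactly uniform $p$-value (Theorem \ref{th:exact}).
\item A spectral gap alone gives finite-sample variance and tail bounds for both versions. No burn-in, reversibility or regularity of the kernels in the threshold is needed (Theorem \ref{th:finite}).
\item For every law of $X$, the optimal cost for small $\eps$ is of order $H^2/(\gamma\eps^2)$, with $H$ defined in \eqref{eq:H} (Theorem \ref{th:optimal}). For integer scores, the walk shares its effort between the atoms without being told their sizes (Proposition \ref{pr:integer}).
\end{enumerate}

Several ingredients are borrowed. The reversal identity behind unbiasedness is an instance of those of Jarzynski \cite{J}, Crooks \cite{Cr} and Neal \cite{N}; asymptotic results for single annealing trajectories, under drift and Lipschitz conditions, are in \cite{DAIS}. Annealing is run backwards from an exact sample in \cite{GGA}. Rotskoff and Vanden-Eijnden \cite{RV} estimate volumes from the travel times of a damped Hamiltonian flow, which is close in spirit to our estimator, and Habeck \cite{Hab} softens the constraints of nested sampling. Ties are broken by a uniform variable as in \cite{W}. The $L^2$ approach to exponential moments follows Wu \cite{Wu}. The lower bound uses a perturbation argument in the manner of Kolmogorov \cite{Ko}, with the lazy kernels of \cite{LCV}. To our knowledge the walk itself, the uniform law and the optimal cost with Markov kernels are new.

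Section \ref{s:main} defines the walk and states the results. Section \ref{s:examples} applies them to continuous scores, counting and significance tests. The proofs are in the Appendix.

\section{Rare event simulation with Markov kernels}\label{s:main}

\subsection{The increasing random walk}

The state space is standard Borel. After an increasing transformation we may assume $S\ge0$. We write $\mu$ for the law of $X$, $x^*\le\infty$ for its essential supremum, $p(x)=\Prob[X>x]$ and $p(x-)=\Prob[X\ge x]$. We assume $S\le x^*$ everywhere and $p=p(q)>0$. Let $\Delta_d=p(d)/p(d-)$, which is smaller than $1$ exactly when $d$ is an atom.

The \emph{strict increasing random walk} draws each term from the law of $X$ conditioned to exceed the previous term. By \cite[Proposition 1.7]{W}, its number of terms in $(-\infty,x]$ is the sum of a Poisson variable with mean $-\log(p(x)/\prod_{d\le x}\Delta_d)$ and of Bernoulli variables with means $1-\Delta_d$, $d\le x$. Its terms therefore have intensity $\mu(dz)/p(z-)$. The non-strict walk visits the atom $d$ a geometric number of times, with mean $1/\Delta_d-1$.

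These laws fail with Markov kernels. Suppose that $X$ takes two values and that the kernel stays put with probability $1-\gamma$ and samples exactly otherwise. The mean number of visits of the non-strict walk to the lower value is then multiplied by $1/\gamma$.

The cost of splitting will be governed by
\begin{equation}\label{eq:H}
H=H(q)=\int_{(-\infty,q]}\frac{\mu(dx)}{\sqrt{p(x)\,p(x-)}}
=-\log\frac{p}{\prod_{d\le q}\Delta_d}+\sum_{d\le q}\frac{1-\Delta_d}{\sqrt{\Delta_d}} .
\end{equation}
One has $H\ge\log(1/p)$, with equality when $X$ is continuous.

\subsection{Extension of the random walk to Markov kernels}

For $-1\le\ell<x^*$, let $A_\ell=\{S>\ell\}$ and $\pi_\ell=\pi(\cdot\mid A_\ell)$. Let $K_\ell$ be a Markov kernel on $A_\ell$ which leaves $\pi_\ell$ invariant, and let $K^*_\ell$ be its time reversal:
\begin{equation}\label{eq:adjoint}
\pi(du)K_\ell(u,du')=\pi(du')K_\ell^*(u',du)\quad\text{on }A_\ell\times A_\ell .
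\end{equation}
Both are taken jointly measurable in $(\ell,u)$. For a Metropolis kernel $K_\ell^*=K_\ell$. For a systematic Gibbs sampler, $K_\ell^*$ scans the coordinates in reverse order.

Let $V$ be uniform on $(0,1)$ and independent of $U$. Put $Y=X-V$ and
\[
v_\ell(u)=\min\{(S(u)-\ell)_+,1\},\qquad
\chi_\ell(u)=\one_{0<S(u)-\ell\le1},\qquad
G(\ell)=\pi(v_\ell)=\Prob[Y>\ell].
\]
Thus $\partial_\ell v_\ell=-\chi_\ell$ for almost every $\ell$, and $v_{-1}=1$. It suffices to estimate $G$. Indeed $G(q)=p$ when $X$ and $q$ are integers. In general, the score $S\wedge q+\delta\one_{S>q}$, with $0<\delta\le1$, has the same level sets below $q$ and gives $G(q)=\delta p$.

\begin{definition}[Damped random walks]
A \emph{clock} is a locally integrable function $\lambda$ on $[-1,\infty)$ with $\inf\lambda>0$.

The \emph{increasing damped walk} $(U_\ell)$ is a jump process indexed by the threshold. It starts from $U_{-1}\sim\pi$. In state $u$ it jumps at rate $\lambda(\ell)/v_\ell(u)$, to a state drawn from $K_\ell(u,\cdot)$.

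The \emph{decreasing damped walk} starts at a threshold $y$ from a state in $A_y$. It runs down to the threshold $-1$ with the same rates and with the kernels $K_\ell^*$.

Every call to a kernel counts as a jump, and $J_y$ is the number of jumps in $[-1,y]$. Suppose that these occur at $\ell_1<\dots<\ell_k$. Put $\ell_0=-1$ and $\ell_{k+1}=y$, and let $u_i$ be the state on $(\ell_i,\ell_{i+1})$. For either walk we set
\begin{equation}\label{eq:estimator}
\hG(y)=\prod_{i=0}^{k}\frac{v_{\ell_{i+1}}(u_i)}{v_{\ell_i}(u_i)}
=\exp\Big(-\int_{-1}^y\frac{\chi_\ell(U_\ell)}{v_\ell(U_\ell)}\,d\ell\Big),
\end{equation}
and $\hG(y)=0$ if $J_y=\infty$.
\end{definition}

The rate is not integrable as $\ell\uparrow S(u)$, so the particle always jumps before the threshold reaches its score. Algorithm \ref{alg} simulates the increasing walk.

\begin{algorithm}[ht]
\caption{The increasing damped walk}\label{alg}
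\begin{algorithmic}
\State Draw $u\sim\pi$; $\ell\gets-1$; $\hG\gets1$
\While{$\ell<y$}
\State Draw a standard exponential variable $\mathcal E$ and solve $\int_\ell^{\ell'}\lambda(s)/v_s(u)\,ds=\mathcal E$ for $\ell'$
\State $\ell'\gets\min(\ell',y)$;\quad $\hG\gets\hG\,v_{\ell'}(u)/v_\ell(u)$;\quad $\ell\gets\ell'$
\State If $\ell<y$, replace $u$ by a draw from $K_\ell(u,\cdot)$
\EndWhile
\State \textbf{return} $\hG$ and $u$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Take $\lambda\equiv N$ and suppose $S(u)-\ell\le1$. One step then multiplies both $S(u)-\ell$ and $\hG$ by $e^{-\mathcal E/N}$. The threshold covers a fraction of order $1/N$ of its distance to the current score, whereas the usual walk covers all of it. The thresholds thus remain adaptive, and $N$ plays the role of the number of particles.
\end{remark}

Let $\nu_y=v_y\pi/G(y)$, which is the law of $U$ given $Y>y$. We write $\E^\uparrow$ for expectations under the increasing walk. We write $\E^\downarrow_{y,u}$ for the decreasing walk started from $u$ at the threshold $y$, and $\E_y^\downarrow$ when $u\sim\nu_y$.

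\begin{proposition}[Reversal]\label{pr:reversal}
Let $-1\le y<x^*$. The decreasing walk started from $\nu_y$ has finitely many jumps almost surely. For every nonnegative functional $\Psi$ of the jumps and states in $[-1,y]$,
\begin{equation}\label{eq:reversal}
\E^\uparrow\big[\hG(y)\Psi\,;\,J_y<\infty\big]=G(y)\,\E_y^\downarrow[\Psi].
\end{equation}
\end{proposition}

\subsection{Probability estimators}

Given an observation $U$, draw $V$, run the decreasing walk from the state $U$ and the threshold $Y=S(U)-V$, and set
\[
\hP=\hG(Y).
\]
This estimates the usual randomised $p$-value $G(Y)$. It uses only the observation and the kernels, and no further sample from $\pi$.

\begin{theorem}[Exact laws]\label{th:exact}
The following statements hold for every score, every family of invariant kernels and every clock.
\begin{enumerate}
\item[(i)] $\E^\uparrow[\hG(y)]=G(y)$ for all $-1\le y<x^*$.
\item[(ii)] If $U\sim\pi$, then $\hP$ is uniformly distributed on $(0,1)$.
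\item[(iii)] If $U\sim\pi$ and $\alpha=G(y)>0$, then
$\Prob[\hP>\alpha\mid Y>y]=\frac12\E^\uparrow\big|\hG(y)/G(y)-1\big|$.
\end{enumerate}
\end{theorem}

The pure Poisson estimator has a law which does not depend on the atoms. By (ii), the null law of $\hP$ depends neither on the atoms nor on the kernels. Poor mixing can cost power but cannot change the size of the test. By (iii), the disagreement with the ideal test is measured exactly by the relative error of the increasing walk.

\begin{remark}
With poor kernels the increasing walk may never reach $y$. The proof shows that $\hG$ then tends to $0$, so Russian roulette forces termination. Fix $b\in(0,1)$, return $0$ as soon as $\hG$ falls below an independent uniform variable on $(0,b)$, and otherwise return $\max(\hG(y),b)$. This preserves (i).
\end{remark}

We now turn to accuracy. The kernels have \emph{spectral gap} $\gamma\in(0,1]$ below $y$ if
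\begin{equation}\label{eq:gap}
\pi_\ell\big(g\,(g-K_\ell g)\big)\ge\gamma\var_{\pi_\ell}(g)
\qquad\text{for all }g\in L^2(\pi_\ell)\text{ and }-1\le\ell<y .
\end{equation}
Define
\[
\bar v_\ell=\pi_\ell(v_\ell)=\frac{G(\ell)}{p(\ell)},\qquad
\eta_\ell=\frac{\pi_\ell(\chi_\ell)}{\bar v_\ell},\qquad
\xi_\ell=\eta_\ell v_\ell-\chi_\ell,\qquad
\Lambda_\ell=\frac{\|v_\ell\|_\infty}{\bar v_\ell}.
\]
Then $\eta=-G'/G$ almost everywhere and $\pi_\ell(\xi_\ell)=0$. Our bounds involve three numbers, which depend on the kernels only through $\gamma$:
\[
\Sigma=\int_{-1}^y\frac{\pi_\ell(\xi_\ell^2)}{\gamma\lambda(\ell)\bar v_\ell}\,d\ell,\qquad
B=\sup_{-1\le\ell<y}\frac{\Lambda_\ell}{\gamma\lambda(\ell)},\qquad
C=\int_{-1}^y\frac{\lambda(\ell)}{\bar v_\ell}\,d\ell .
\]

\begin{theorem}[Finite-sample bounds]\label{th:finite}
Let $-1<y<x^*$. Assume \eqref{eq:gap}, and let $\max(\Sigma,B)\le\sigma\le1/36$.
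\begin{enumerate}
\item[(i)] For the increasing walk, $\E^\uparrow[J_y]\le2C$ and $\var[\hG(y)/G(y)]\le24\sigma$. The law of $U_y$ has a density $\rho$ with respect to $\nu_y$, and $\nu_y(\rho^2)\le e^{4\sigma}$.
\item[(ii)] For the increasing walk and $0<\eps\le1$,
\[
\Prob\Big[\big|\log\big(\hG(y)/G(y)\big)\big|>\eps\Big]\le2\exp\Big(-\frac{\eps^2}{72\sigma}\Big).
\]
\item[(iii)] For the decreasing walk started at $y$ from any law $\rho\,\nu_y$, the bound in (ii) holds with the additional factor $\nu_y(\rho^2)^{1/2}$.
\end{enumerate}
\end{theorem}

\subsection{Optimal cost}

For an integer score, a single clock spends of order $N\Delta_d^{-1/2}$ steps on each atom $d$, although it does not involve the $\Delta_d$.

\begin{proposition}[Integer scores]\label{pr:integer}
Let $X$ be integer-valued, $m\ge1$ and $y=q=m-1$, so that $G(y)=p=\Prob[X\ge m]$. Take $\lambda(\ell)=N/\sqrt{d-\ell}$ for $\ell\in[d-1,d)$, $d=0,1,\dots$ Then
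\begin{equation}\label{eq:integer}
\max(\Sigma,B)\le\frac{4(1+H)}{3N\gamma},\qquad
C\le4N\sum_{d=0}^{m-1}\Delta_d^{-1/2}\le4N(m+H).
\end{equation}
Consequently, if \eqref{eq:gap} holds and $N\gamma\ge48(1+H)$, the unbiased estimator $\widehat p=\hG(y)$ satisfies
\[
\var[\widehat p/p]\le\frac{32(1+H)}{N\gamma},\qquad \E^\uparrow[J_y]\le8N(m+H).
\]
\end{proposition}

Any finite sequence of nested sets defines an integer score. For $T$ sets with conditional probabilities at least $1/2$, the cost is $O(T^2/(\gamma\eps^2))$, without logarithmic factors.

A general score is reduced to an integer one by simulating a single strict walk approximately. Set $x_0=-1$. Given $x_0<\dots<x_i\le q$, let
\begin{equation}\label{eq:recode}
S_i(u)=\#\{1\le j\le i:\ S(u)>x_j\}.
\end{equation}
The level sets of $S_i$ are the $A_{x_j}$, on which we use the kernels $K_{x_j}$. While $x_i<q$, run the walk of Proposition \ref{pr:integer} for $S_i$ with $m=i$, and set $x_{i+1}=S(u)\wedge q$, where $u$ is its final state. For $i=0$, simply draw $u\sim\pi$. Once $x_i=q$, one more run estimates $p$. This last run is conditionally unbiased whatever the thresholds are.

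To compare all methods, call \emph{procedure} any sequential randomised algorithm which does not know $\pi$ but can evaluate $S$, draw from $\pi$, and draw from $K_\ell(u,\cdot)$ at any $\ell$ and $u$ of its choice. A kernel call costs $1$, and an independent draw from $\pi$ costs one relaxation time $1/\gamma$. A procedure is \emph{$\eps$-accurate} if, with probability at least $3/4$, it returns $\widehat p$ with $|\log(\widehat p/p)|\le\eps$.

\begin{theorem}[Cost of splitting]\label{th:optimal}
Let $0<\eps\le1/3$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(i)] Given $\bar H\ge1$, the above procedure can be tuned and truncated so that its cost is at most
\[
c\,\gamma^{-1}\big(\bar H^2\eps^{-2}+\bar H^4\big),
\]
with $c$ universal, and so that it is $\eps$-accurate whenever $H\le\bar H$ and the kernels have spectral gap $\gamma$ below $q$.
\item[(ii)] Let $\mu$ be any law with $H\ge1$. There are an equivalent law $\mu'$ with $H'\le4H$, and kernels with spectral gap $\gamma$ for each of the two laws, with the following property. Every procedure which is $\eps$-accurate for both laws has, under $\mu$, an expected cost of at least $H^2/(50\gamma\eps^2)$.
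\end{enumerate}
\end{theorem}

Taking $\bar H=4H$, the two bounds agree up to a universal constant as soon as $\eps\le1/H$. This holds at every law of the score, whether continuous, discrete or mixed.

\section{Examples}\label{s:examples}

The following cases need no preliminary choice of thresholds, so the term $\bar H^4$ disappears.

\subsection{Continuous random variable}

Suppose that $X>0$ has a nondecreasing hazard rate on $[0,q]$, bounded by $h$. This covers exponential and uniform laws and the positive part of a Gaussian law. Choose $0<\delta\le\frac12\min(1,1/(qh))$. Run Algorithm \ref{alg} with $\lambda\equiv N$, $y=1/2$ and the score
\[
\frac{S\wedge q}{2q}+\delta\one_{S>q}.
\]

\begin{corollary}\label{co:continuous}
The estimator $\widehat p=\hG(1/2)/\delta$ is unbiased for all invariant kernels. Let $L=\log(1/(\delta p))$. If \eqref{eq:gap} holds and $N\gamma\ge252L$, then
\[
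\var[\widehat p/p]\le\frac{168L}{N\gamma},\qquad \E^\uparrow[J_y]\le N(3+2L).
\]
\end{corollary}

The parameter $\delta$ enters only through its logarithm, so a very rough bound on $h$ is enough. The walk chooses its thresholds on the fly, is exactly unbiased, and costs $O(L^2/(\gamma\eps^2))$.

\subsection{Discrete random variable}

Here $X$ is integer-valued and $p=\Prob[X\ge m]>0$. Let $W=\sum_{d<m}(1/\Delta_d-1)$, which is the mean number of terms of the non-strict walk below $m$.

\subsubsection*{Counting}

Let $X$ be the number of clauses, out of $m$, satisfied by a uniform assignment of $n$ Boolean variables. The formula has $2^np$ solutions. Proposition \ref{pr:integer}, used with the Gibbs sampler, counts them without bias even if that sampler is reducible. If $p\le e^{-cm}$ for a constant $c>0$, then $m\le H/c$. Under \eqref{eq:gap}, the cost then has the optimal order $H^2/(\gamma\eps^2)$ for every $\eps\le1/3$. We make no claim about the value of $\gamma$ for a given formula.

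There is a gain even with perfect sampling. For each of the three estimators of \cite{W}, the product of cost and relative variance is asymptotically at least $W\sum_{d<m}(1-\Delta_d)$. By the Cauchy--Schwarz inequality this is at least $H^2$. If one atom has $\Delta_d=m^{-2}$ and the others have $\Delta_d=1/2$, it is of order $m^3$, while the damped walk achieves $m^2$.

\subsubsection*{Significance tests}

Now $\pi$ is the null distribution and $S$ is the test statistic. Take $\lambda\equiv N$ and reject when $\hP\le\alpha$. The decreasing walk can be stopped as soon as the integral in \eqref{eq:estimator}, accumulated from $Y$ downwards, reaches $\log(1/\alpha)$.

\begin{corollary}\label{co:test}
For all invariant kernels, the test has size exactly $\alpha$. For every observation $u$, its expected number of kernel calls is at most $N(S(u)+1+\log(1/\alpha))$.

Assume moreover \eqref{eq:gap} below $m-1$, and $\sigma:=(1+W)/(N\gamma)\le1/36$. If $\alpha=G(y)$ with $-1<y\le m-1$, then under the null hypothesis $\Prob[\hP>\alpha\mid Y>y]\le\sqrt{6\sigma}$. For every fixed observation $u$ with $\pi\{u\}>0$ and $S(u)<m$, and for $0<\eps\le1$,
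\[
\Prob\Big[\big|\log\big(\hP/G(Y)\big)\big|>\eps\ \Big|\ U=u\Big]
\le\frac{4}{\sqrt{\pi\{u\}}}\exp\Big(-\frac{\eps^2}{72\sigma}\Big).
\]
\end{corollary}

Suppose that the $\Delta_d$ stay away from $0$ and $1$. Then $m$ and $W$ can be taken of order $\log(1/\alpha)$, and $S$ can be replaced by $S\wedge m$. With $O(\gamma^{-1}\eps^{-2}\log^2(1/\alpha))$ steps, the test recovers all but a fraction $\eps$ of the ideal critical region. For an arbitrary statistic and $\alpha=p(q)$, one can first build the score \eqref{eq:recode} independently of the data. The proof of Theorem \ref{th:optimal} gives $m=O(\bar H)$ and $W=O(\bar H^2)$ with probability at least $0.95$, so the cost is polynomial in $\bar H$.

\begin{remark}
Simulating a critical value without the observation cannot achieve this. Suppose that a finite critical value is computed from at most $n$ draws from $\pi$ and from kernel calls at states already visited. Add to the state space a point of mass $1/(2n)$, isolated for all kernels, whose score exceeds a median of that critical value. The draws miss this point with probability at least $1/2$, so the size of the test becomes at least $1/(8n)$. Validity for all invariant kernels therefore forces $n\ge1/(8\alpha)$.
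\end{remark}

\section{Conclusion}

Slowing the threshold down near the current score gives a splitting method whose exact properties do not depend on the quality of conditional sampling. It is unbiased upwards and exactly calibrated downwards, with or without atoms. Mixing affects only its accuracy. Under a spectral gap, the cost of splitting is described by the single quantity $H$, to which each atom contributes $(1-\Delta_d)/\sqrt{\Delta_d}$.

The accuracy guarantees require a lower bound on $\gamma$ and an upper bound on $H$ or $W$. The constants have not been optimised, and we have not compared the methods numerically. We do not know whether the term $\bar H^4$ in Theorem \ref{th:optimal} can be removed for all laws.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{pr:reversal}]
Fix $\ell_0\in[-1,y]$ and start the increasing walk at $\ell_0$ from the measure $v_{\ell_0}\pi$. Put $\ell_{k+1}=y$. On paths with exactly $k$ jumps in $[\ell_0,y]$, its law is
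\[
v_{\ell_0}(u_0)\pi(du_0)\;e^{-I}\prod_{i=1}^k\frac{\lambda(\ell_i)\,d\ell_i}{v_{\ell_i}(u_{i-1})}K_{\ell_i}(u_{i-1},du_i),
\qquad I=\sum_{i=0}^k\int_{\ell_i}^{\ell_{i+1}}\frac{\lambda(s)}{v_s(u_i)}\,ds,
\]
restricted to $u_i\in A_{\ell_{i+1}}$ for all $i$. Multiply by the weight $\prod_{i=0}^kv_{\ell_{i+1}}(u_i)/v_{\ell_i}(u_i)$ and apply \eqref{eq:adjoint} $k$ times. The result is
\[
v_y(u_k)\pi(du_k)\;e^{-I}\prod_{i=1}^k\frac{\lambda(\ell_i)\,d\ell_i}{v_{\ell_i}(u_i)}K^*_{\ell_i}(u_i,du_{i-1}).
\]
This is $G(y)$ times the law of the decreasing walk from $\nu_y$, on the same set of paths. Summing over $k$ with $\ell_0=-1$ gives \eqref{eq:reversal}, with the right-hand side restricted to $J_y<\infty$.

The weight is at most $1$. Hence, on the event that the decreasing walk reaches $\ell_0$ after finitely many jumps, the law of $U_{\ell_0}$ is bounded by $v_{\ell_0}\pi/G(y)$. The expected number of jumps equals the expected integral of the rate, so it is at most $G(y)^{-1}\int_{-1}^y\lambda(\ell)p(\ell)\,d\ell<\infty$. The restriction can therefore be dropped.
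\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Statement (i) is \eqref{eq:reversal} with $\Psi=1$.

The law of $(Y,U)$ is
\[
\chi_y(u)\,dy\,\pi(du)=G(y)\,dy\;\frac{\chi_y(u)}{v_y(u)}\,\nu_y(du).
\]
Let $\zeta\le x^*$ be the limit of the jump thresholds of the increasing walk. On $[-1,\zeta)$ the function $\hG$ is nonincreasing and locally absolutely continuous, with $\hG(-1)=1$ and $-\hG'(y)=\hG(y)\chi_y(U_y)/v_y(U_y)$. For $\phi\ge0$, Proposition \ref{pr:reversal} and Fubini's theorem give
\begin{equation}\label{eq:mixture}
\E[\phi(Y,\hP)]
=\int_{-1}^{x^*}G(y)\,\E_y^\downarrow\Big[\frac{\chi_y(U_y)}{v_y(U_y)}\phi(y,\hG(y))\Big]dy
=\E^\uparrow\int_{-1}^{\zeta}\phi(y,\hG(y))\,\big(-\hG'(y)\big)\,dy .
\end{equation}
For $\phi=1$ this reads $1=1-\E^\uparrow[\hG(\zeta-)]$. Thus $\hG$ decreases continuously from $1$ to $0$ almost surely. If $\phi$ depends only on its second argument, the last integral is then $\int_0^1\phi(t)\,dt$ on almost every path. This proves (ii).

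Equation \eqref{eq:mixture} also gives $\Prob[Y>y,\hP>\alpha]=\E^\uparrow(\hG(y)-\alpha)_+$. When $\alpha=G(y)=\E^\uparrow[\hG(y)]$, this equals $\frac12\E^\uparrow|\hG(y)-\alpha|$. Dividing by $\alpha$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $\kappa$ be a real number such that $\theta=2\kappa-1$ satisfies $1\le|\theta|\le1/(4B)$. We drop the index $\ell$ when it is clear. In Steps 1 to 3, variances are taken under $\pi_\ell$.

\smallskip\noindent\emph{Step 1: an inequality at a fixed threshold.}
Put $r=4\theta^2\pi_\ell(\xi^2)/(\gamma\lambda\bar v)$. We claim that, for every bounded $g$,
\begin{equation}\label{eq:form}
\pi_\ell\big((\theta\xi-rv)g^2\big)\le\gamma\lambda\var(g).
\end{equation}
We have $-1\le\xi\le\Lambda$ and $\Lambda\ge1$. Since $\xi$ is centred, $\pi_\ell((\xi+1)(\Lambda-\xi))\ge0$ gives $\pi_\ell(\xi^2)\le\Lambda$. Let
\[
f=\frac{\theta\xi}{\gamma\lambda},\qquad w=\frac{rv}{\gamma\lambda}=4\pi_\ell(f^2)\frac{v}{\bar v}.
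\]
Then $|f|\le|\theta|B\le1/4$ and $0\le w\le4\theta^2B^2\le1/4$. Therefore
\[
\frac1{1-f+w}=1+f+\frac{f^2}{1-f}-\frac{w}{(1-f)(1-f+w)}\le1+f+\frac43f^2-\frac8{15}w .
\]
The right-hand side has mean at most $1$, because $\pi_\ell(f)=0$ and $\pi_\ell(w)=4\pi_\ell(f^2)$. The Cauchy--Schwarz inequality now gives $\pi_\ell(g)^2\le\pi_\ell((1-f+w)g^2)$, which is \eqref{eq:form}.

\smallskip\noindent\emph{Step 2: an energy estimate.}
For $u\in A_\ell$, let
\[
a^{(n)}_\ell(u)=\E^\downarrow_{\ell,u}\big[\hG(\ell)^{\kappa-1};\,J_\ell\le n\big],\qquad a^{(-1)}=0 .
\]
Put $c_s=(\lambda(s)+(\kappa-1)\chi_s(u))/v_s(u)$. Conditioning on the first jump gives
\[
a_\ell^{(n)}(u)=e^{-\int_{-1}^\ell c}+\int_{-1}^\ell e^{-\int_s^\ell c}\,\frac{\lambda(s)}{v_s(u)}\,K_s^*a_s^{(n-1)}(u)\,ds .
\]
We have $\lambda\ge1/B\ge4|\theta|$ and $|\kappa-1|\le|\theta|$, so $\lambda/v\le2c$. By induction, $0\le a^{(n)}\le2^n$.

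Write $a=a^{(n)}$. For fixed $u$, the last display shows that $a_\ell(u)$ is locally absolutely continuous on $\ell<S(u)$. Using $\partial_\ell v=-\chi$, we find
\[
\partial_\ell(va^2)=2\lambda a\,(K^*a^{(n-1)}-a)-\theta\chi a^2 .
\]
The right-hand side is bounded by a constant multiple of $\lambda$, and $va^2\to0$ as $\ell\uparrow S(u)$. Extend $va^2$ by $0$ beyond $S(u)$. By Fubini's theorem, $Q(\ell)=\pi(v_\ell a_\ell^2)$ is absolutely continuous on $[-1,y]$, and $Q(-1)=1$. Since $a^{(n-1)}\le a$ and $\pi_\ell(aK^*a)=\pi_\ell(aKa)$, the gap \eqref{eq:gap} gives, almost everywhere,
\[
Q'\le-p(\ell)\big[2\gamma\lambda\var(a)+\theta\pi_\ell(\chi a^2)\big].
\]
Let $R(\ell)=\int_{-1}^\ell r$, so that $R(y)=4\theta^2\Sigma$. From $G'=-\eta G$ and \eqref{eq:form},
\begin{align*}
\big(QG^{-\theta}e^{-R}\big)'
&\le p(\ell)G^{-\theta}e^{-R}\big[\pi_\ell((\theta\xi-rv)a^2)-2\gamma\lambda\var(a)\big]\\
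&\le-p(\ell)G^{-\theta}e^{-R}\,\gamma\lambda\var(a).
\end{align*}
Integrating yields
\begin{equation}\label{eq:energy}
Q(y)G(y)^{-\theta}+\int_{-1}^y\gamma\lambda(\ell)p(\ell)G(\ell)^{-\theta}\var(a_\ell)\,d\ell\le e^{4\theta^2\Sigma}.
\end{equation}
Put $Z=\hG(y)/G(y)$. Letting $n\to\infty$ in the first term, monotone convergence gives
\begin{equation}\label{eq:moment}
\int\big(\E^\downarrow_{y,u}[Z^{\kappa-1}]\big)^2\,\nu_y(du)\le e^{4\theta^2\Sigma}.
\end{equation}

\smallskip\noindent\emph{Step 3: the number of jumps.}
For $s\le\ell$ we have $G(s)\le G(\ell)+(\ell-s)p(s)$, hence $\bar v_s\le\bar v_\ell+\ell-s$. In particular $1\le\bar v_\ell+\ell+1$. For $\ell<y$, the definitions of $B$ and $C$ then give
\begin{equation}\label{eq:cv}
\gamma BC\ge\int_{-1}^\ell\frac{\|v_s\|_\infty}{\bar v_s^2}\,ds
\ge\|v_\ell\|_\infty\Big(\frac1{\bar v_\ell}-1\Big)
\ge\Lambda_\ell-1\ge\frac{\var(v_\ell)}{\bar v_\ell^2}.
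\end{equation}
Take $\kappa=0$, so that $\theta=-1$. By \eqref{eq:reversal}, $v_\ell a_\ell\pi$ is the law of $U_\ell$ for the increasing walk, restricted to $\{J_\ell\le n\}$. Hence $p(\ell)\pi_\ell(va)\le1$ and
\[
\E^\uparrow[J_y\wedge(n+1)]=\int_{-1}^y\lambda(\ell)p(\ell)\pi_\ell(a_\ell)\,d\ell .
\]
Moreover $\bar v\,\pi_\ell(a)\le\pi_\ell(va)+\sqrt{\var(v)\var(a)}$. With \eqref{eq:cv}, the integrand is at most
\[
\frac\lambda{\bar v}+\sqrt{BC}\,\sqrt{\frac\lambda{\bar v}}\,\sqrt{\gamma\lambda\,p(\ell)G(\ell)\var(a)} .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy}, its integral is at most $C(1+\sqrt B\,e^{2\Sigma})\le2C$. Letting $n\to\infty$ gives $\E^\uparrow[J_y]\le2C$. This is finite because $\bar v_\ell\ge G(y)$, so $J_y<\infty$ almost surely.

\smallskip\noindent\emph{Step 4: moments and tails.}
The density of $U_y$ with respect to $\nu_y$ is $\rho(u)=\E_{y,u}^\downarrow[Z^{-1}]$. Its bound is \eqref{eq:moment} with $\kappa=0$. For every admissible $\kappa$, \eqref{eq:reversal} and \eqref{eq:moment} give
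\[
\E^\uparrow[Z^\kappa]=\E_y^\downarrow[Z^{\kappa-1}]\le e^{2\theta^2\sigma}.
\]
For $\kappa=2$ we get $\var[Z]\le e^{18\sigma}-1\le24\sigma$, which completes (i).

Let $t=\eps/(36\sigma)$. If $t<1$, the bounds in (ii) and (iii) exceed $2e^{-1/2}>1$. Suppose $t\ge1$. The four values $\kappa=\pm t$ and $\kappa=1\pm t$ satisfy $1\le|\theta|\le3t\le1/(4B)$. Thus $\E^\uparrow[Z^{\pm t}]\le e^{18t^2\sigma}$. For the decreasing walk from $\rho\nu_y$, \eqref{eq:moment} and the Cauchy--Schwarz inequality give the same bound multiplied by $\nu_y(\rho^2)^{1/2}$. Markov's inequality concludes, since $18t^2\sigma-t\eps=-\eps^2/(72\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:integer}]
Let $\ell\in[d-1,d)$, $s=d-\ell$ and $\Delta=\Delta_d$. Under $\pi_\ell$, the pair $(v,\chi)$ equals $(1,0)$ with probability $\Delta$ and $(s,1)$ otherwise. The corresponding values of $\xi$ are $(1-\Delta)/\bar v$ and $-\Delta/\bar v$. Hence
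\begin{equation}\label{eq:atom}
\bar v=\Delta+(1-\Delta)s\ge\max(\Delta,s),\qquad
\Lambda=\frac1{\bar v},\qquad
\pi_\ell(\xi^2)=\frac{\Delta(1-\Delta)}{\bar v^2}.
\end{equation}
Splitting the integrals at $s=\Delta$, we obtain
\[
\frac{\sqrt s}{\bar v}\le\Delta^{-1/2},\qquad
\int_0^1\frac{\sqrt s}{\bar v^3}\,ds\le\frac43\Delta^{-3/2},\qquad
\int_0^1\frac{ds}{\sqrt s\,\bar v}\le4\Delta^{-1/2}.
\]
These give $N\gamma B\le\max_d\Delta_d^{-1/2}$, $N\gamma\Sigma\le4H/3$ and $C\le4N\sum_d\Delta_d^{-1/2}$. Since $\Delta^{-1/2}\le1+(1-\Delta)/\sqrt\Delta$, \eqref{eq:integer} follows. The remaining claims come from Theorems \ref{th:exact} and \ref{th:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
(i) Let $T_i=\sum_{j<i}\sqrt{p(x_j)/p(x_{j+1})}$, and note that $T_i\ge i$. Consider first the ideal sequence, in which $x_{i+1}=S(u)\wedge q$ with $u\sim\pi_{x_i}$. Let $T$ be the final value of $T_i$. Given $x_j=z<q$, the term of index $j$ has mean
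\[
p(z)^{-1/2}\Big(\int_{(z,q]}p(x)^{-1/2}\mu(dx)+p(q)^{1/2}\Big).
\]
Below $q$, the points $x_1,x_2,\dots$ have intensity $\mu(dz)/p(z-)$. For $x\le q$,
\[
1+\int_{z<x}p(z)^{-1/2}\frac{\mu(dz)}{p(z-)}\le2p(x-)^{-1/2}.
\]
Indeed, the continuous part of the integral is that of the Stieltjes measure of $2p(\cdot)^{-1/2}$, and at an atom one uses $1-\Delta\le2(1-\sqrt\Delta)$. Fubini's theorem gives $\E[T]\le2H+2\le4\bar H$. With $M=4000\bar H$, it follows that $\Prob[T>M]\le10^{-3}$.

In the actual procedure, use $N_0=12M^2/\gamma$ for the preliminary runs. As long as $T_i\le M$, the quantity \eqref{eq:H} for the score $S_i$ is at most $M$. Then \eqref{eq:integer} gives $\max(\Sigma,B)\le2M/(N_0\gamma)=1/(6M)$ and $C\le4N_0M$. For this score, $\nu_{i-1}=\pi_{x_i}$. By Theorem \ref{th:finite}(i) and Jensen's inequality, the conditional law of $x_{i+1}$ has a density with respect to the ideal one whose second moment is at most $e^{2/(3M)}$.

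For the analysis, stop the sequence when $x_i=q$ or $T_i>M$. At most $M$ of its steps are inexact. Its likelihood ratio with respect to the ideal stopped sequence therefore has second moment at most $e^{2/3}<2$. By the Cauchy--Schwarz inequality, it reaches $q$ with $T_i\le M$ except on an event of probability at most $(2\cdot10^{-3})^{1/2}<1/20$.

For the last run take $N=600M/(\gamma\eps^2)$. If $T_i\le M$, Theorem \ref{th:finite} applies with $\sigma=\eps^2/300$. The error then exceeds $\eps$ with probability at most $2e^{-300/72}<1/20$.

The runs started while $T_i\le M$ have a total expected cost of at most
\[
8N_0M^2+8NM+(M+2)/\gamma .
\]
Interrupt the procedure at ten times this cost. By Markov's inequality, the total probability of failure is at most $1/20+1/20+1/10<1/4$.

\smallskip
(ii) Take $U=X$ and $K_\ell(u,\cdot)=(1-\gamma)\delta_u+\gamma\mu_\ell$, where $\mu_\ell=\mu(\cdot\mid X>\ell)$. These kernels have spectral gap $\gamma$. Let $\beta=3\eps/H\le1$. Define $\mu'$ by the survival function
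\[
p'(x)=p(x)\exp\big(-\beta H(x\wedge q)\big),
\]
and define $K'_\ell$ from $\mu'$ in the same way. Then $p'(q)=e^{-3\eps}p$.

Up to $q$, the continuous part of the hazard measure is multiplied by $1+\beta$. At an atom $d\le q$, the ratio $\Delta=\Delta_d$ becomes $\Delta'=\Delta e^{-b}$, where $b=\beta(1-\Delta)/\sqrt\Delta\le3\eps\le1$. Beyond $q$, the conditional law is unchanged. Thus $\mu'$ is equivalent to $\mu$. Also $1-\Delta'\le(1+\beta)(1-\Delta)$, which gives $H'\le2\sqrt e\,H\le4H$.

Write $\mathrm{kl}$ for the Kullback--Leibler divergence between Bernoulli laws. The density $d\mu'/d\mu$ equals $(1+\beta)e^{-\beta H(x)}$ at a non-atom $x\le q$. It equals $e^{-\beta H(d-)}(1-\Delta')/(1-\Delta)$ at an atom $d\le q$, and $e^{-\beta H}$ beyond $q$. Taking logarithms and applying Fubini's theorem,
\[
\mathrm{KL}(\mu_\ell\,\|\,\mu_\ell')=\int_{(\ell,q]}k(x)\,\mu_\ell(dx),
\]
where $k=\beta-\log(1+\beta)\le\beta^2/2$ outside the atoms, and
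\[
k(d)=\frac{\mathrm{kl}(\Delta,\Delta')}{1-\Delta}
\le\frac{(\Delta-\Delta')^2}{(1-\Delta)\Delta'(1-\Delta')}
\le\frac{e^b\Delta b^2}{(1-\Delta)^2}\le e\beta^2 .
\]
A draw from $\mu$ thus contributes at most $e\beta^2$ to the divergence between the two problems. By convexity, a kernel call contributes at most $\gamma e\beta^2$.

We may assume that the expected cost under $\mu$ is finite. By the chain rule, the divergence between the two laws of the whole execution is at most $\gamma e\beta^2\,\E[\text{cost}]$. The event $|\log(\widehat p/p)|\le\eps$ has probability at least $3/4$ under $\mu$ and at most $1/4$ under $\mu'$. The divergence is therefore at least $\mathrm{kl}(3/4,1/4)=\frac12\log3$, and
\[
\E[\text{cost}]\ge\frac{\log3}{18e}\,\frac{H^2}{\gamma\eps^2}\ge\frac{H^2}{50\gamma\eps^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:continuous}]
Unbiasedness follows from Theorem \ref{th:exact} and $G(1/2)=\delta p$. Rescale $X$ so that $q=1/2$. Its hazard rate on $[0,q]$ is then at most $1/\delta$.

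Let $0\le\ell<1/2$ and $c=1/2-\ell$. Under $\pi_\ell$, put $D=X-\ell$ and $b=\E[D\wedge c]$, so that $v=D\wedge c+\delta\one_{D>c}$. We use three facts.
\begin{itemize}
\item The bound on the hazard rate gives $\Prob[D\le c]\le b/\delta$. Hence $\bar v\ge\max(b,\delta)$.
\item Its monotonicity gives $\Prob[D>s+t]\le\Prob[D>s]\Prob[D>t]$ for $s+t\le c$. Integrating, $\E[(D\wedge c)^2]\le2b^2$.
\item The cumulative hazard is convex, so $\Prob[D>s]\ge p^{s/c}$ for $s\le c$. Hence $b\ge c/(1+\log(1/p))$.
\end{itemize}
It follows that $\pi_\ell(v^2)\le6\bar v^2$ and $\Lambda\le2+\log(1/p)\le7L$.

For $\ell<0$, we have $\pi_\ell=\pi_0$ and $v_\ell=\phi(v_0)$ with $\phi(x)=\min(x-\ell,1)$. On $[0,1]$ this function is $1$-Lipschitz and $\phi(x)\ge x$, so it does not increase the coefficient of variation. It is also nonnegative, nondecreasing and concave, so $\Lambda_\ell\le\Lambda_0$. Both bounds therefore hold for all $\ell<1/2$.

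Now $\pi_\ell(\xi^2)\le\eta^2\pi_\ell(v^2)+\pi_\ell(\chi)\le7\pi_\ell(\chi)=7\eta\bar v$. Since $\int_{-1}^y\eta=L$, we get $\max(\Sigma,B)\le7L/(N\gamma)$. Finally $1\le v+\chi$ on $A_\ell$, so $1/\bar v\le1+\eta$ and $C\le N(3/2+L)$. Theorem \ref{th:finite} concludes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:test}]
The size is given by Theorem \ref{th:exact}(ii). The jump rate satisfies $N/v\le N(1+\chi/v)$. Its integral up to the stopping threshold is thus at most $N(Y+1+\log(1/\alpha))$, which bounds the expected number of calls.

With the constant clock, \eqref{eq:atom} gives, for every $y\le m-1$,
\[
N\gamma\Sigma\le\frac12\sum_{d<m}\big(\Delta_d^{-1}-\Delta_d\big)\le W,\qquad
N\gamma B\le\max_{d<m}\Delta_d^{-1}\le1+W .
\]
Theorems \ref{th:exact}(iii) and \ref{th:finite}(i) then give $\Prob[\hP>\alpha\mid Y>y]\le\frac12\sqrt{24\sigma}=\sqrt{6\sigma}$.

Given $U=u$ and $V$, the decreasing walk starts from $\delta_u$. The density of this law with respect to $\nu_Y$ has second moment $1/\nu_Y\{u\}\le1/(V\pi\{u\})$. Apply Theorem \ref{th:finite}(iii) and use $\E[V^{-1/2}]=2$.
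\end{proof}

\end{document}
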